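\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathcal{P}_{\mathcal{X}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\thesection}{\Roman{section}}
\allowdisplaybreaks

\title{\bf Intrinsic Decentralized Riemannian Gradient Descent\\ Beyond the Convexity Radius:\\ A Sharp Rate and a Bures--Wasserstein Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic decentralized gradient descent alternates local Riemannian gradient steps with geodesic averaging. Under positive curvature, its finite-time guarantees for geodesically convex problems assume a domain so small that the squared distance is convex on it. We determine what happens without this assumption. Consider Lipschitz geodesically convex objectives on a compact geodesically convex domain of diameter at most $D$, with injectivity radius at least $r\le D$ and sectional curvature bounded by $r^{-2}$ in absolute value nearby. From a common initial point, with bounded stochastic subgradients and suitable diminishing step sizes, we prove a time-averaged expected optimality gap $\mathcal{O}(\sqrt{D/(r\gamma T)})$, up to a term of order $1/T$, where $\gamma$ is the spectral gap. For $D\ge200r$ and $\gamma\le1/2$ we prove a matching lower bound for the method. It uses two agents on a surface of nonnegative curvature, where the centralized rate is curvature-free, and covers every nonincreasing schedule with steps no longer than $D$. Finally, on the Bures--Wasserstein manifold, whose curvature is unbounded above, diminishing step sizes need not give exact convergence at all. With the schedule $\eta_0/\sqrt t$, exact gradients and Lipschitz geodesically convex objectives, two agents can reach consensus while their optimality gap stays bounded away from zero.
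\end{abstract}

\section{Introduction}
We study a network of $n\ge2$ agents that seeks to solve
\begin{equation}\label{prob}
 f_\ast=\min_{x\in\X} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $\X$ is a geodesically convex subset, of diameter at most $D$, of a Riemannian manifold $\M$. Each $f_i$ is Lipschitz and geodesically convex, and only agent $i$ can sample its subgradients. Every agent keeps its own point of $\X$ and exchanges it with its neighbors.

Extrinsic methods average these points in an ambient Euclidean space and then return to the manifold \cite{chen21}. Intrinsic methods average along geodesics, so their behavior is governed by curvature. For a single agent, only negative curvature is harmful: on a nonnegatively curved manifold the subgradient method has its Euclidean rate, however large the curvature is \cite{bento17,zhang16}. The analyses of the intrinsic decentralized method also use an upper curvature bound $K_{\max}$.

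Intrinsic consensus under bounded curvature was analyzed by Tron et al.~\cite{tron13} and combined with stochastic gradients by Wang et al.~\cite{wang25}. Regret bounds are known on Hadamard manifolds \cite{chensun24}, where proximal updates make them curvature-free \cite{hu26}, and under positive curvature \cite{sahinoglu25,cai26}. Nguyen and Uribe \cite{nu26a} showed that diminishing step sizes give exact convergence at the rate $\mathcal{O}(\log T/\sqrt T)$. They later obtained $\mathcal{O}(1/\sqrt T)$, including for nonsmooth objectives, with exact Fr\'echet means \cite{nu26b}. It is pointed out in \cite{nu26a} that earlier work needs the squared distance to be geodesically convex, and that this fails on the Bures--Wasserstein manifold. However, \cite{sahinoglu25,nu26a,nu26b} all assume $D<\pi/(2\sqrt{K_{\max}})$, which again makes the squared distance convex on $\X$. This leaves two questions. Does the method converge on larger domains? Is its dependence on positive curvature real?

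In this work, we answer both questions affirmatively. The diameter condition can be dropped on any compact geodesically convex domain, at the price of a factor $\sqrt{D/r}$ in the error, where $r$ is the scale on which the geometry is nearly Euclidean (Theorem~\ref{thm:upper}). For nonincreasing step sizes in the usual range, the method must pay this factor, multiplied by the network factor $\gamma^{-1/2}$, even with two agents and nonnegative curvature (Theorem~\ref{thm:lower}). On a bounded but noncompact domain of the Bures--Wasserstein manifold, it can converge to a non-minimizer (Theorem~\ref{thm:bw}). We are not aware of an earlier lower bound showing that an upper curvature bound is needed for this method. The closest result without a diameter restriction that we know is the Trotter--Kato formula of Ohta and P\'alfia on CAT(1) spaces \cite{ohta17}, an asymptotic statement about proximal splitting without a network.

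Section~\ref{sec:results} states the method and the theorems. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:lower} constructs the two hard instances, and Section~\ref{sec:discussion} discusses their scope.

\section{Algorithm and Results}\label{sec:results}
Let $W=[w_{ij}]$ be the mixing matrix and let $\PX$ return a nearest point of $\X$. We write $\log_xy$ for the initial velocity of the minimizing geodesic $[0,1]\to\M$ from $x$ to $y$; it will be unique wherever we use it. All agents start from the same point $x^1\in\X$. Given a stochastic subgradient $\hat g_i^t$, agent $i$ computes
\begin{subequations}\label{alg}
\begin{equation}\label{grad-step}
 y_i^{t+1}=\PX\exp_{x_i^t}(-\eta_t\hat g_i^t),
\end{equation}
and then applies one of the two consensus steps
\begin{align}
 x_i^{t+1}&=\PX\exp_{y_i^{t+1}}\Bigl(\sum_{j}w_{ij}\log_{y_i^{t+1}}y_j^{t+1}\Bigr),\label{one-step}\\
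 x_i^{t+1}&\in\arg\min_{x\in\X}\sum_{j}w_{ij}\,d^2(x,y_j^{t+1}).\label{mean-step}
\end{align}
\end{subequations}
Step \eqref{one-step} is that of \cite{wang25,sahinoglu25,nu26a}, with the consensus step size absorbed into the matrix: a step size $s\le1/2$ and a matrix $W'$ correspond to $W=(1-s)I+sW'$. Step \eqref{mean-step} is that of \cite{chensun24,nu26b}. The projections do nothing if the iterates stay in $\X$, as is assumed in \cite{nu26a}. All three theorems hold for both consensus steps.

\begin{defn}[Geodesic convexity]
The set $\X$ is g-convex if any two of its points are joined by a minimizing geodesic of $\M$ that lies in $\X$. A function on $\X$ is g-convex if it is convex along all such geodesics.
\end{defn}

\begin{defn}[Fr\'echet mean]
For $\mathbf x\in\X^n$ and $z\in\X$, let $P(\mathbf x,z)=\frac1n\sum_id^2(x_i,z)$. A minimizer of $P(\mathbf x,\cdot)$ over $\X$ is denoted by $\bar x$, and $V(\mathbf x)=P(\mathbf x,\bar x)^{1/2}$. All minimizers in this paper are selected measurably.
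\end{defn}

\begin{assumption}[Network topology]\label{as:net}
$W$ is symmetric and doubly stochastic, and $\gamma:=1-\sigma_2(W)>0$, where $\sigma_2$ is the second largest singular value. If \eqref{one-step} is used, then $w_{ii}\ge1/2$ for all $i$.
\end{assumption}

\begin{assumption}[Manifold]\label{as:man}
$\X$ is compact and g-convex, with diameter at most $D$. The number $r\in(0,D]$ is such that, for each $x\in\X$, the injectivity radius at $x$ is at least $r$ and the sectional curvature satisfies $|K|\le r^{-2}$ on the ball $B(x,r)$. We put $\zeta:=D/r$.
\end{assumption}

Every compact g-convex set admits such an $r$. Nothing is assumed about the size of $\zeta$.

\begin{assumption}[Objectives and estimators]\label{as:obj}
Each $f_i$ is g-convex and $G$-Lipschitz on $\X$. Almost surely $\|\hat g_i^t\|\le G$. If $\mathcal F_t$ is the history up to $\mathbf x^t$, then $g_i^t=\E[\hat g_i^t\mid\mathcal F_t]$ satisfies $f_i(z)\ge f_i(x_i^t)+\langle g_i^t,\log_{x_i^t}z\rangle$ for all $z\in\X\cap B(x_i^t,r)$.
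\end{assumption}

We first state the convergence result.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:obj} hold. Suppose that $\eta_t>0$ is nonincreasing, that $\sqrt t\,\eta_t$ is nondecreasing, and that $\eta_1\le\bar\eta:=10^{-4}\gamma r/(G(1+\log n))$. Then \eqref{alg} is well defined, $V(\mathbf x^t)\le20\eta_tG/\gamma$ almost surely, and for every $T\ge1$,
\begin{equation}\label{main-bound}
 \mathcal E_T:=\frac1{nT}\sum_{t=T+1}^{2T}\sum_{i=1}^n\E[f(x_i^t)-f_\ast]\le C\Bigl(\frac{D^2}{T\eta_T}+\frac{\zeta\,\eta_TG^2}{\gamma}\Bigr),
\end{equation}
where $C$ is an absolute constant. In particular, $\eta_t=\min\{\bar\eta,\ (D/G)\sqrt{\gamma/(\zeta t)}\}$ gives
\[
 \mathcal E_T=\mathcal O\Bigl(GD\sqrt{\frac{\zeta}{\gamma T}}+GD\,\frac{\zeta(1+\log n)}{\gamma T}\Bigr).
\]
\end{theorem}

We next show that this rate is sharp. The \emph{two-agent method with gap $\gamma$} is \eqref{alg} with $n=2$, $w_{12}=\gamma/2$, and exact gradients $\hat g_i^t=\grad f_i(x_i^t)$.

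\begin{theorem}\label{thm:lower}
Let $G,r>0$, $D\ge200r$, $\gamma\in(0,1/2]$ and $T\ge1$. There are a complete surface with $0\le K\le r^{-2}$, a set $\X$ and $C^\infty$ objectives $f_1,f_2$ satisfying Assumptions~\ref{as:man} and~\ref{as:obj}, and a point $x^1\in\X$, with the following property. For every positive nonincreasing schedule with $\eta_1\le D/G$, the two-agent method with gap $\gamma$ needs no projection up to time $T$, and
\[
 f(x)-f_\ast\ge c\,GD\min\Bigl\{1,\sqrt{\frac{\zeta}{\gamma T}}\Bigr\}
\]
for each iterate $x=x_i^t$ with $t\le T$, and for each point $x$ obtained from these by repeated geodesic interpolation. Here $c>0$ is an absolute constant.
\end{theorem}

\begin{rem}
Since $\mathcal E_T\le GD$ always, the two theorems match up to absolute constants for $n=2$, $\zeta\ge200$ and $\gamma\le1/2$. In this range, the worst-case number of iterations needed for a gap $\epsilon GD$, with $\epsilon$ below an absolute constant, is $\Theta(\zeta/(\gamma\epsilon^2))$. On the instance of Theorem~\ref{thm:lower}, centralized gradient descent moves along one geodesic and needs only $\mathcal O(1/\epsilon^2)$ iterations. The lower bound also holds for every even $n$: take $W=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^{\mathsf T}/n$ and give each objective to half of the agents.
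\end{rem}

The last theorem concerns the Bures--Wasserstein manifold of positive definite matrices, with $d^2(\Sigma,\Sigma')=\tr\Sigma+\tr\Sigma'-2\tr(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}$.

\begin{theorem}\label{thm:bw}
Let $\gamma\in(0,1/2]$, and let $\eta_t>0$ be nonincreasing with $\eta_t\to0$ and $\eta_{t+1}/\eta_t\to1$, for example $\eta_t=\eta_0/\sqrt t$. In the Bures--Wasserstein manifold of $2\times2$ matrices there are a bounded g-convex set $\X$, a point $x^1\in\X$, and g-convex $C^\infty$ functions $f_1,f_2$ with bounded gradients, such that $f$ attains its minimum on $\X$ and the following holds. The two-agent method with gap $\gamma$ is well defined, stays in $\X$ without projections, and satisfies
\[
 d(x_1^t,x_2^t)=\mathcal O(\eta_t),\qquad x_i^t\to0,\qquad \inf_{t\ge1}f(x_i^t)>f_\ast\qquad(i=1,2).
\]
All matrices in $\X$ have condition number at most $2$.
\end{theorem}

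\begin{rem}
With $\eta_t=\eta_0/\sqrt t$, this example obeys the $\mathcal O(1/t)$ consensus rate of \cite[Theorem~1]{nu26a} but not the optimality conclusion of \cite[Theorem~2]{nu26a}. It does not contradict that theorem, because the curvature is unbounded on $\X$. An eigenvalue floor restores convergence. At $\Sigma$, the injectivity radius is $\lambda_{\min}(\Sigma)^{1/2}$ and $0\le K\le3/(2\lambda_{\min}(\Sigma))$ \cite{massart19,massart20}. Hence Theorem~\ref{thm:upper} applies with $r=\min\{D,\sqrt\lambda/3\}$ to every compact g-convex set of matrices $\Sigma\succeq\lambda I$, in any dimension.
\end{rem}

\section{Convergence Analysis}\label{sec:upper}
Earlier proofs track $\sum_id^2(x_i^t,x_\ast)$ for a minimizer $x_\ast$. When $D\gg r$, a consensus step can increase this quantity. We instead compare the agents with a moving point that a barrier keeps close to them. The hypotheses of Theorem~\ref{thm:upper} are in force throughout this section. We begin with four local geometric facts.

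\begin{lemma}\label{lem:local}
Let $z\in\X$.
\begin{enumerate}
\item[(i)] If $x\in\X$ and the geodesic $\exp_x(sv)$, $0\le s\le1$, stays within $r/2$ of $z$, then
\[
 0.9\|v\|^2\le d^2(\exp_xv,z)-d^2(x,z)+2\langle v,\log_xz\rangle\le1.1\|v\|^2 .
\]
\item[(ii)] If $x,y\in\X$ are within $r/4$ of $z$, then $\|\log_zx-\log_zy\|^2\le1.1\,d^2(x,y)$.
\item[(iii)] If $d(p,z)\le r/4$, then $d(\PX p,z)\le d(p,z)$.
\item[(iv)] Let $y_j\in\X$ be within $\ell\le r/10$ of $z$, let $(\pi_j)$ be a probability vector, and let $x$ minimize $\sum_j\pi_jd^2(\cdot,y_j)$ over $\X$. Then $d(x,z)\le2\ell$ and $\sum_j\pi_j\log_xy_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Hessian and Rauch comparison theorems \cite{petersen}. Within $r/2$ of $z$, they show that the eigenvalues of $\Hess\frac12d^2(\cdot,z)$ lie in $[\frac12\cot\frac12,\frac12\coth\frac12]\subset[0.9,1.1]$, and that the differential of $\log_z$ has norm at most $1/(2\sin\frac12)\le\sqrt{1.1}$. Integration along geodesics gives (i) and (ii).

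For (iii), put $x=\PX p$. The geodesic from $x$ to $z$ lies in $\X$, so the first variation formula gives $\langle\log_xp,\log_xz\rangle\le0$. The geodesic from $x$ to $p$ stays within $r/4$ of $p$, so the lower bound in (i) applies and proves the claim.

For (iv), the triangle inequality and minimality give $d(x,z)\le2(\sum_j\pi_jd^2(z,y_j))^{1/2}\le2\ell$. Put $m=\sum_j\pi_j\log_xy_j$. Minimality along the geodesic from $x$ to $y_k$ gives $\langle m,\log_xy_k\rangle\le0$. Averaging over $k$ yields $\|m\|^2\le0$.
\end{proof}

By (iii) with $z=x_i^t$, we have $d(x_i^t,y_i^{t+1})\le\eta_tG$. The next lemma is a local form of the variance inequalities in \cite[Theorem~III.2]{sahinoglu25} and \cite[Theorem~1]{nu26b}.

\begin{lemma}\label{lem:cons}
Let $\mathbf x^+$ be obtained from $\mathbf y\in\X^n$ by either consensus step. If all $y_j$ are within $r/20$ of $z\in\X$, then
\begin{equation}\label{jensen}
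 d^2(x_i^+,z)\le\sum_jw_{ij}d^2(y_j,z)-\frac13E_i,\qquad E_i:=\sum_jw_{ij}d^2(c_i,y_j),
\end{equation}
where $c_i=y_i$ for \eqref{one-step} and $c_i=x_i^+$ for \eqref{mean-step}. If $\operatorname{diam}\{y_j\}\le r/40$, then $V(\mathbf x^+)\le(1-\gamma/8)V(\mathbf y)$.
\end{lemma}

\begin{proof}
Put $v=\sum_jw_{ij}\log_{c_i}y_j$. In both cases $d(c_i,z)\le r/10$, and the lower bound in Lemma~\ref{lem:local}(i) gives
\[
 d^2(c_i,z)-2\langle v,\log_{c_i}z\rangle\le\sum_jw_{ij}d^2(y_j,z)-0.9E_i .
\]
For \eqref{mean-step}, $v=0$ by (iv), which proves \eqref{jensen}. For \eqref{one-step}, $\|v\|^2\le(1-w_{ii})E_i\le E_i/2$. The upper bound in (i), followed by (iii), then proves \eqref{jensen}, since $0.9-0.55\ge1/3$.

For the second claim take $z=\bar y$, which is within $r/20$ of every $y_j$ by (iv). The vectors $v_j=\log_{\bar y}y_j$ sum to zero. Using (ii), and the fact that a weighted mean minimizes the weighted sum of squared deviations,
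\[
 1.1\sum_iE_i\ge\sum_{i,j}w_{ij}\Bigl\|v_j-\sum_kw_{ik}v_k\Bigr\|^2=\sum_j\|v_j\|^2-\sum_i\Bigl\|\sum_kw_{ik}v_k\Bigr\|^2\ge\gamma\sum_j\|v_j\|^2 .
\]
Summing \eqref{jensen} gives $V^2(\mathbf x^+)\le P(\mathbf x^+,\bar y)\le(1-\gamma/4)V^2(\mathbf y)$.
\end{proof}

Now we show that the agents remain in a small cluster, wherever in $\X$ the cluster travels. Write $V_t=V(\mathbf x^t)$ and $h=\eta_1G(1+\log n)/\gamma\le10^{-4}r$.

\begin{prop}\label{prop:cluster}
For all $t$, we have $\operatorname{diam}\{x_i^t\}\le26h$, $V_t\le8h$ and $V_t\le20\eta_tG/\gamma$.
\end{prop}

\begin{proof}
Suppose that the diameter bound holds up to time $t$. For $k\le t$, the points $y_i^{k+1}$ have diameter at most $28h$. So the updates are well defined, and Lemma~\ref{lem:cons} gives
\begin{equation}\label{V-rec}
 V_{k+1}\le(1-\gamma/8)(V_k+\eta_kG).
\end{equation}
Since $V_1=0$, it follows that $V_{k+1}\le8\eta_1G/\gamma\le8h$.

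Let $\tau=\lceil\gamma^{-1}\log n\rceil$, so that $(W^\tau)_{ij}\le1/n+(1-\gamma)^\tau\le2/n$ and $\tau\eta_1G\le h$. Put $k=\max\{1,t+1-\tau\}$ and $u_i^l=d(x_i^l,\bar x^k)$. Lemma~\ref{lem:local}(iv) gives $u_i^k\le52h$. By \eqref{jensen} and Minkowski's inequality,
\[
 u_i^{l+1}\le\Bigl(\sum_jw_{ij}(u_j^l)^2\Bigr)^{1/2}+\eta_1G\qquad(k\le l\le t).
\]
Each use of \eqref{jensen} is justified, because the same recursion keeps all distances to $\bar x^k$ at most $53h\le r/20$. Iterating, again with Minkowski's inequality,
\[
 u_i^{t+1}\le\Bigl(\sum_j(W^{t+1-k})_{ij}(u_j^k)^2\Bigr)^{1/2}+h\le\sqrt2\,V_k+h\le13h,
\]
where the sum is zero if $k=1$. This closes the induction.

Finally, unroll \eqref{V-rec}, use $\eta_k\le\eta_t\sqrt{t/k}$, and split the sum at $k=t/2$:
\[
 V_t\le\eta_tG\sum_{k<t}(1-\gamma/8)^{t-k}\sqrt{t/k}\le\sqrt2\,\eta_tG\bigl(8/\gamma+te^{-\gamma t/16}\bigr)\le20\eta_tG/\gamma.\qedhere
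\]
\end{proof}

Next we define the potential. Put $\rho=r/40$ and fix $a>0$. Let $\psi(P)=-a\log(1-P/\rho^2)$ for $P<\rho^2$, and $\psi(P)=+\infty$ otherwise. Define
\begin{equation}\label{envelope}
 \Phi_t=\min_{z\in\X}\bigl\{f(z)-f_\ast+\psi(P(\mathbf x^t,z))\bigr\}.
\end{equation}
This is a barrier version of the Moreau envelope, which Davis and Drusvyatskiy \cite{davis19} used as a potential for subgradient methods. Restricting subproblems to balls of the curvature scale also appears in centralized Riemannian acceleration \cite{martinez23}. Taking $z=\bar x^t$ shows that $\Phi_t$ is bounded. Let $z_t$ attain the minimum, and put
\[
 \lambda_t=\psi'(P(\mathbf x^t,z_t))\ge a/\rho^2,\qquad \delta_t=\frac1n\sum_if(x_i^t)-f(z_t).
\]

\begin{lemma}\label{lem:descent}
If $a\ge200\eta_tG^2/\gamma$, then $\delta_t\ge0$ and
\begin{align}
 \Phi_t^2&\le9D^2\lambda_t\delta_t+2a^2,\label{slope}\\
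 \E[\Phi_{t+1}\mid\mathcal F_t]&\le\Phi_t-\eta_t\lambda_t\delta_t+\eta_ta^2/\rho^2.\label{descent}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $t$, and write $\mathbf y=\mathbf y^{t+1}$, $P=P(\mathbf x,z)<\rho^2$ and $m=\frac1n\sum_i\log_zx_i$. By Proposition~\ref{prop:cluster}, all $x_i$ and $y_i$ are within $\rho+27h\le r/20$ of $z$.

Let $\exp_z(sv)$, $0\le s\le1$, be a minimizing geodesic in $\X$ of any length. Optimality of $z$ and convexity of $f$ give $f(\exp_zv)-f(z)\ge2\lambda\langle m,v\rangle$. We apply this with the endpoint $x_\ast$, and then average it over the endpoints $x_i$. Together with the Lipschitz bound, this gives
\begin{equation}\label{opt}
 f(z)-f_\ast\le2\lambda D\|m\|,\qquad 2\lambda\|m\|^2\le\delta\le G\sqrt P .
\end{equation}
By Lemma~\ref{lem:local}(ii), $P-\|m\|^2\le\frac1n\sum_i\|\log_zx_i-\log_z\bar x\|^2\le1.1V^2\le\rho^2/4$. Since $a=\lambda(\rho^2-P)$, we are in one of two cases:
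\begin{itemize}
\item[(N)] $P\le\rho^2/2$. Then $\lambda\le2a/\rho^2$ and $\lambda P\le a$.
\item[(F)] $P>\rho^2/2$. Then $\|m\|^2\ge P/2$, so $a\le\lambda P\le\delta$ and $\lambda\sqrt P\le G$.
\end{itemize}
Convexity of $\psi$ gives $\psi(P)\le\lambda P$. This is at most $a$ in case (N), and at most $\sqrt2\lambda\rho\|m\|\le\lambda D\|m\|$ in case (F). Hence $\Phi\le3\lambda D\|m\|+a$, and \eqref{opt} yields \eqref{slope}.

To prove \eqref{descent}, let $\Delta=P(\mathbf y,z)-P$. Then $|\Delta|\le2\eta G\sqrt P+\eta^2G^2$, and $\eta G\le\rho/10$. Thus $|\Delta|\le\rho^2/4$ in case (N), and $\lambda|\Delta|\le3\eta G^2$ in case (F). In both cases $\lambda|\Delta|\le a/2$. Summing \eqref{jensen} gives $P(\mathbf x^{t+1},z)\le P+\Delta$. We use $z$ as a competitor in the definition of $\Phi_{t+1}$, and $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, to get
\[
 \Phi_{t+1}\le\Phi+\lambda\Delta+\lambda^2\Delta^2/a .
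\]
Comparing with $\bar x$ shows that $\frac1n\sum_if_i(x_i)\ge\frac1n\sum_if(x_i)-2GV$. Lemma~\ref{lem:local}(i),(iii), Assumption~\ref{as:obj} and Proposition~\ref{prop:cluster} therefore give
\[
 \E[\Delta\mid\mathcal F_t]\le-\frac{2\eta}n\sum_i\bigl(f_i(x_i)-f_i(z)\bigr)+1.1\eta^2G^2\le-2\eta\delta+82\eta^2G^2/\gamma .
\]
Since $\eta G^2\le\eta G^2/\gamma\le a/200$, we obtain
\[
 \E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi-2\eta\lambda\delta+\frac{\eta}{200}\bigl(82\lambda a+8\lambda^2P+2\lambda^2\eta^2G^2\bigr).
\]
The bracket is at most $181a^2/\rho^2$ in case (N), and at most $92\lambda^2P\le92\lambda\delta$ in case (F). Either bound gives \eqref{descent}.
\end{proof}

\begin{proof}[\textbf{Proof for Theorem~\ref{thm:upper}}]
Proposition~\ref{prop:cluster} proves the first two claims. Fix $T$ and choose
\[
 a=\frac{300\eta_TG^2}\gamma+\frac{\rho D}{T\eta_T},\qquad b=\frac{6aD}\rho .
\]
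For $t\ge T/2$ we have $\eta_t\le\sqrt2\eta_T$. Thus Lemma~\ref{lem:descent} applies, and $\eta_ta\le300h^2+\sqrt2\rho D\le3\rho D$. By \eqref{slope}, \eqref{descent} and Jensen's inequality, $\phi_t=\E\Phi_t$ satisfies
\[
 \phi_{t+1}\le\phi_t-\frac{\eta_t\phi_t^2}{9D^2}+\frac{2\eta_ta^2}{\rho^2}\qquad(t\ge T/2).
\]
If $\phi_t\le b$, this gives $\phi_{t+1}\le2b$. If $\phi_t\ge b$, it gives $\phi_{t+1}\le\phi_t-\eta_t\phi_t^2/(18D^2)$, and hence $1/\phi_{t+1}\ge1/\phi_t+\eta_t/(18D^2)$. In particular, once $\phi_t\le2b$, this remains true. The step sizes with $T/2\le t\le T$ sum to at least $T\eta_T/2$, so
\[
 \phi_t\le\max\Bigl\{2b,\ \frac{36D^2}{T\eta_T}\Bigr\}\le6b\qquad(t\ge T+1).
\]
Now sum \eqref{descent} over $T<t\le2T$, using $\lambda_t\ge a/\rho^2$ and $\eta_T/\sqrt2\le\eta_t\le\eta_T$:
\[
 \frac1T\sum_{t=T+1}^{2T}\E\delta_t\le\sqrt2\Bigl(\frac{6b\rho^2}{aT\eta_T}+a\Bigr)\le\sqrt2\Bigl(\frac{6b\rho}D+a\Bigr)\le b .
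\]
Since $\frac1n\sum_if(x_i^t)-f_\ast\le\delta_t+\Phi_t$, we conclude that $\mathcal E_T\le7b$. This is \eqref{main-bound}, because $D/\rho=40\zeta$.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}
In both instances, $f_1$ and $f_2$ are exchanged by a reflection, and so are the two agents. The objectives pull the agents apart, to a distance of order $\eta_tG/\gamma$. Positive curvature allows each $f_i$ to push its own agent \emph{away} from the minimizer at that distance while remaining g-convex.

We use one observation repeatedly. If $y_1,y_2\in\X$ are joined by a unique minimizing geodesic, then either consensus step moves each agent a fraction $\gamma/2$ of the way along it. For \eqref{mean-step}, this follows from the triangle inequality.

\begin{proof}[\textbf{Proof for Theorem~\ref{thm:lower}}]
Rescale so that $r=1$, and put
\[
 L=D/20\ge10,\qquad\theta=10^{-4}\min\bigl\{1,\sqrt{L/(\gamma T)}\bigr\}.
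\]
We construct $2$-Lipschitz objectives with gap at least $\theta L/32$ for every nonincreasing schedule with $\eta_1\le L$. Multiplying them by $G/20$ then proves the theorem.

\paragraph{The surface.}
Choose smooth nondecreasing functions $\alpha,\beta$ with derivatives at most $3/4$, such that $\alpha=0$ on $(-\infty,0]$, $\alpha=1$ on $[2,\infty)$, $\beta$ is odd, and $\beta=\theta$ on $[2\theta,\infty)$. Let $\M=\mathbb R^2$ with the metric
\[
 du^2+2F\,du\,dv+dv^2,\qquad F=\alpha(u)\beta(v).
\]
It lies between $1-\theta$ and $1+\theta$ times the Euclidean metric, so it is complete. It is exactly Euclidean on $\{u\le0\}$, and $v\mapsto-v$ is an isometry. Writing $F=\cos\omega$, its curvature is
\[
 K=-\omega_{uv}/\sin\omega=\alpha'\beta'/(1-F^2)^2\in[0,1].
\]
The total curvature is at most $3\theta<\pi$. By Gauss--Bonnet there is no simple geodesic loop, and hence no geodesic loop. Klingenberg's lemma says that a nearest cut point is a conjugate point or the midpoint of a geodesic loop \cite{petersen}. So the injectivity radius is at least $\pi$.

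Define the nonnegative functions
\[
 A(u)=\int_0^u\alpha,\qquad B(v)=\int_0^v\beta,\qquad N(u)=\int_u^\infty(1-\alpha)=A(u)-u+N(0).
\]
Then $A\ge u-2$, $B\le\theta|v|$, and $|u|\le N\le|u|+2$ for $u\le0$. We have $\nabla_{\partial_u}\partial_v=0$, while $\nabla_{\partial_u}\partial_u$ and $\nabla_{\partial_v}\partial_v$ are dual to $\alpha'\beta\,dv$ and $\alpha\beta'\,du$. Hence any $\varphi=c_0+c_1u+c_2v+c_3A+c_4B$ satisfies
\begin{equation}\label{hess}
 \Hess\varphi=\alpha'(c_3-\beta\varphi^v)\,du^2+\beta'(c_4-\alpha\varphi^u)\,dv^2,
\end{equation}
where $\varphi^u=(\varphi_u-F\varphi_v)/(1-F^2)$ and $\varphi^v=(\varphi_v-F\varphi_u)/(1-F^2)$. This shows that the following three functions are convex on $\M$:
\begin{itemize}
\item $N$, for which $(c_3,c_4)=(1,0)$, $\varphi^u\le0$ and $|\varphi^v|\le1$;
\item $A+2B$, for which $(c_3,c_4)=(1,2)$, $\varphi^u\le2$ and $|\varphi^v|\le1$;
\item $\ell:=-v+\theta(2N+B-u/8)$, for which $(c_3,c_4)=(2\theta,\theta)$, $\varphi^u\le\theta(7/8+\theta^2)/(1-\theta^2)\le\theta$ and $|\varphi^v|\le2$.
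\end{itemize}
Let $\X$ be the set on which $N$, $A+2B$, $\ell(u,v)$ and $\ell(u,-v)$ are all at most $5L$. It contains every geodesic whose endpoints it contains. Moreover,
\[
 [-4L,L]\times[-4L,4L]\subset\X\subset[-6L,6L]^2 ,
\]
so Assumption~\ref{as:man} holds.

\paragraph{The objectives.}
Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,2]$ and $\chi'=1/2$ on $[3,\infty)$. Put $\chi_c(s)=c\chi(s/c)$ and define
\[
 f_1=\ell+\chi_\theta\bigl(v-\tfrac92\theta N\bigr)+\chi_L(v+\theta A)+\theta\chi_L(N)+\theta\chi_L(A+2B),\qquad f_2(u,v)=f_1(u,-v).
\]
The last three terms serve only to confine the iterates. Everywhere, $\|\grad f_1\|\le2$ and $|\partial_uf_1|\le4\theta$.

The last two terms are convex. At a point of $\X$, let $\kappa,\kappa'\in[0,1/2]$ be the values of $\chi'$ in the second and third terms, and treat them as constants. At that point $\Hess f_1\succeq\Hess\varphi$, where
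\[
 \varphi=\ell+\kappa\bigl(v-\tfrac92\theta N\bigr)+\kappa'(v+\theta A).
\]
If $\kappa=\kappa'=0$, then $\varphi=\ell$ is convex. Otherwise $v>2\theta$, so $\beta=\theta$ and $\beta'=0$. In this case $c_3=\theta(2-\frac92\kappa+\kappa')$ and $\varphi^v\le-1+\kappa+\kappa'+5\theta^2$, so
\[
 c_3-\beta\varphi^v\ge\theta\bigl(3-\tfrac{11}2\kappa-5\theta^2\bigr)>0 .
\]
By \eqref{hess}, $f_1$ and $f_2$ are g-convex on $\X$. Their average satisfies
\begin{equation}\label{f-values}
 f(u,v)\ge-\theta u/8,\qquad f(L,0)=-\theta L/8 .
\end{equation}

Consider the region $u\le0$, $N\le4L$, $0\le v\le4L$. There $\partial_uf_1=\theta(\frac92\kappa-\frac{17}8-\chi_L'(N))$ and $-\partial_vf_1=1-\theta\beta-\kappa-\kappa'$. Consequently:
\begin{itemize}
\item[(a)] $-\partial_vf_1\in[-\theta^2,1]$. It is at least $2/5$ if $v\le2L$, and at most $0$ if $v\ge3L$.
\item[(b)] $|\partial_uf_1|\le3\theta$, and $\partial_uf_1<0$ if $N\ge3L$.
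\item[(c)] $\partial_uf_1=\theta/8>0$ if $N\le2L$ and $v\ge\theta(\frac92N+3)$.
\end{itemize}
Property (c) is the trap: agents that are far enough apart move backwards.

\paragraph{Large steps cannot reach the curved region.}
Let $x^1=(u_1,v_1)=(-L,0)$, and consider the planar recursion
\begin{equation}\label{planar}
 u_{t+1}=u_t-\eta_t\partial_uf_1(u_t,v_t),\qquad v_{t+1}=(1-\gamma)\bigl(v_t-\eta_t\partial_vf_1(u_t,v_t)\bigr),
\end{equation}
up to the first time $\tau\le\infty$ at which $u_\tau>-1$. We identify it with the algorithm below. By (a), (b) and $\eta_t\le L$, we have $N(u_t)\le4L$ and $0\le v_t/(1-\gamma)\le4L$ throughout.

We first claim that
\begin{equation}\label{v-low}
 v_t\ge\min\bigl\{L/2,\ \tfrac25\eta_tS_t\bigr\},\qquad S_t=\sum_{j=1}^{t-1}(1-\gamma)^j .
\end{equation}
If $v_t>2L$, then $v_{t+1}\ge L/2$. Otherwise $v_{t+1}\ge(1-\gamma)(v_t+\frac25\eta_t)$. This propagates \eqref{v-low} when the second term is the minimum. When the first term is the minimum, $S_t\le(1-\gamma)/\gamma$ gives $\frac25(1-\gamma)\eta_t\ge\gamma L/2$, so again $v_{t+1}\ge L/2$. This proves \eqref{v-low}. Note that $\frac25S_t\ge1/(8\gamma)$ for $t\ge1+1/\gamma$.

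Our second claim is that, for $t\le\tau$,
\begin{equation}\label{trap}
 u_t>-L/2\quad\Longrightarrow\quad u_t\le-1/2\ \text{ and }\ \max\{v_t,\ \eta_t/\gamma\}\le300\,\theta|u_t| .
\end{equation}
Let $k<t$ be the last index with $u_{k+1}>u_k$. Then $u_{k+1}\ge u_t>-L/2$, so $-L<u_k\le-1$. By (c),
\[
 v_k<\theta\bigl(\tfrac92|u_k|+12\bigr)\le17\theta|u_k|\le17\theta L .
\]
Suppose that $k<1+1/\gamma$, so that $(1-\gamma)^{k-1}\ge1/4$. No $j<k$ has $v_j>2L$, since the last such $j$ would give $v_k\ge L/8$. Hence (a) gives $v_k\ge\frac1{10}\sum_{j<k}\eta_j$. It follows that $\sum_{j\le k}\eta_j\le2L$ and $u_{k+1}\le-L+6\theta L$, a contradiction.

Thus $k\ge1+1/\gamma$, and \eqref{v-low} gives $\eta_k/\gamma\le8v_k\le136\theta|u_k|$. Therefore $u_t\le u_k+3\theta\eta_k\le u_k/2$. Also $\eta_t\le\eta_k$, and (a) gives $v_t\le\max\{v_k,\eta_k/\gamma\}$. This proves \eqref{trap}.

By \eqref{trap}, each gradient step in \eqref{planar} stays in the Euclidean half-plane and ends at a point $(u,v)$ with $0\le v\le8|u|$. A curve from $(u,v)$ to $(u,-v)$ that leaves this half-plane has length at least $2\sqrt{(1-\theta)(u^2+v^2)}>2v$. So the vertical segment is the unique minimizing geodesic. Hence $x_1^t=(u_t,v_t)$ and $x_2^t=(u_t,-v_t)$ for $t\le\tau$, and no projection occurs.

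\paragraph{Small steps are slow.}
Suppose that $\tau\le T$. By \eqref{trap}, $v_\tau\le300\theta$ and $\eta_t\le300\gamma\theta$ for all $t\ge\tau$. We analyze the method without projections and verify that it stays in $\X$. Let $e_t$ and $e_t'$ be the distances of $x_1^t$ and $y_1^{t+1}$ from the axis $\{v=0\}$. Then $e_t'\le e_t+2\eta_t$. As long as $e_t'<1/2$, the unique minimizing geodesic between $y_1^{t+1}$ and its mirror image $y_2^{t+1}$ crosses the axis orthogonally at its midpoint, so $e_{t+1}=(1-\gamma)e_t'$. By induction, $e_t\le600\theta$ and $e_t'\le900\theta<1/2$. The consensus steps have lengths $e_t'-e_{t+1}$, and these sum to at most $e_\tau+2\sum_t\eta_t$.

Along a unit-speed geodesic $\sigma$, the quantity $\langle\dot\sigma,\partial_u\rangle=\dot u+F\dot v$ has derivative $\alpha'\beta\dot u\dot v$, which is at most $\theta$ in absolute value. If $\sigma$ has length at most $1$ and this quantity equals $p_0$ at one of its points, then $|\dot u|\le|p_0|+3\theta$ along $\sigma$. So a gradient step changes $u$ by at most $\eta_t(|\partial_uf_1|+6\theta)\le10\theta\eta_t$. A consensus step has $p_0=0$, and changes $u$ by at most $3\theta$ times its length. The total change of $u$ between times $\tau$ and $T$ is thus at most
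\[
 16\theta\sum_{t=\tau}^{T}\eta_t+3\theta e_\tau\le4800\,\theta^2\gamma T+900\,\theta^2\le L/2 .
\]

In both phases, all iterates up to time $T$ lie in $[-4L,L/2]\times[-4L,4L]\subset\X$. They satisfy $A+2B\le L/2+8\theta L$, and by convexity so do their repeated geodesic interpolations. All these points have $u\le A+2\le3L/4$. By \eqref{f-values}, their gap is at least $\theta L/32$.
\end{proof}

On the surface above, the agents can pass once their separation is small enough compared with $r$. On the Bures--Wasserstein manifold, the curvature radius shrinks to zero at the zero matrix. We make the agents drift towards that point at the rate at which their separation decreases.

\begin{proof}[\textbf{Proof for Theorem~\ref{thm:bw}}]
Let $\varepsilon>0$ be a sufficiently small absolute constant. The constants in $\mathcal O(\cdot)$ below do not depend on $\varepsilon$, $\gamma$ or $t$.

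\paragraph{Coordinates.}
Put $\varrho=\sqrt{\tr\Sigma}$ and $\nu=(\Sigma_{11}-\Sigma_{22},\,2\Sigma_{12},\,2\sqrt{\det\Sigma})/\tr\Sigma$, a unit vector with $\nu_3>0$. For $2\times2$ matrices, $(\tr(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2})^2=\tr(\Sigma\Sigma')+2\sqrt{\det\Sigma\det\Sigma'}$. Hence
\[
 d^2(\Sigma,\Sigma')=\varrho^2+\varrho'^2-2\varrho\varrho'\cos\bigl(\tfrac12\angle(\nu,\nu')\bigr).
\]
So $\M$ is the cone, without its vertex, over an open hemisphere of radius $1/2$; see \cite{takatsu11} for the cone structure in general. In particular, $\varrho$ is convex. We use the global coordinates $|z|<R$, $|\vartheta|<\pi/4$ given by
\[
 \varrho^2=R^2+z^2,\qquad\varrho^2\nu=\bigl((R^2-z^2)\sin2\vartheta,\ 2Rz,\ (R^2-z^2)\cos2\vartheta\bigr).
\]
In these coordinates, the metric $d\varrho^2+\frac14\varrho^2|d\nu|^2$ becomes
\begin{equation}\label{bw-metric}
 dR^2+dz^2+J^2d\vartheta^2,\qquad J=\frac{R^2-z^2}{\sqrt{R^2+z^2}} .
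\end{equation}
The straight segment between $(R,z,\vartheta)$ and $(R,-z,\vartheta)$ is therefore the unique minimizing geodesic. On such a pair, the consensus step fixes $R$ and $\vartheta$ and multiplies $z$ by $1-\gamma$.

Let $\mathcal C=\{|\nu_1|\le4\varepsilon\nu_3,\ |\nu_2|\le10\varepsilon^2\nu_3\}$. This is the cone over a spherically convex set, so it is g-convex. Its matrices have condition number $1+\mathcal O(\varepsilon)$. Define
\[
 p=\vartheta/\varepsilon,\qquad q=z/(\varepsilon^2R).
\]
Then $\{|p|\le3/2,\ |q|\le9/2\}\subset\mathcal C\subset\{|p|\le2,\ |q|\le5\}$.

\paragraph{A homogeneous trap.}
Let $\omega$ be smooth and convex, with $\omega=0$ on $(-\infty,1]$ and $\omega'(1.1)=2$. Then $0\le\omega(1.1)\le0.2$. Define
\[
 H(p,q)=\frac{q^2}2-\frac32p^2q+p^4+\frac{p^2}{100}-\frac1{20}+\omega(p),\qquad g_1=-z+\varepsilon^4R\,H(p,q),
\]
and $g_2(R,z,\vartheta)=g_1(R,-z,\vartheta)$. Then
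\[
 \partial_zg_1=-1+\varepsilon^2H_q,\qquad\partial_Rg_1=\varepsilon^4(H-qH_q),\qquad\partial_\vartheta g_1=\varepsilon^3RH_p .
\]
On $\mathcal C$ we have $\|\grad g_i\|\le2$ and $|g_i|\le\varrho/4$.

We check convexity on $\mathcal C$. Since $g_1$ is homogeneous of degree one on a cone, the radial direction lies in the kernel of $\Hess g_1$. It suffices to consider $\partial_z$ and $\partial_\vartheta$. Using $J=R(1+\mathcal O(\varepsilon^4))$, $J_R=\mathcal O(1)$ and $J_z=-3\varepsilon^2q+\mathcal O(\varepsilon^6)$, we find
\begin{align*}
 \Hess g_1(\partial_z,\partial_z)&=1/R,\\
 \Hess g_1(\partial_z,\partial_\vartheta)&=\partial_z\partial_\vartheta g_1-(J_z/J)\partial_\vartheta g_1=-3\varepsilon p+\mathcal O(\varepsilon^5),\\
 \Hess g_1(\partial_\vartheta,\partial_\vartheta)&=\partial_\vartheta^2g_1+J(J_R\partial_Rg_1+J_z\partial_zg_1)=\varepsilon^2R\bigl(H_{pp}+3q+\mathcal O(\varepsilon^2)\bigr).
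\end{align*}
The term $3q$ comes from the curvature and cancels the term $-3q$ in $H_{pp}$. The determinant is at least $\varepsilon^2(3p^2+1/50-\mathcal O(\varepsilon^2))>0$. Thus $g_1$ and $g_2$ are g-convex on $\mathcal C$.

Let $Q=[1,1.1]\times[1.35,2]$. We have
\[
 H_p=4p^3-3pq+\frac p{50}+\omega'(p),\qquad H-qH_q=p^4+\frac{p^2}{100}-\frac1{20}+\omega(p)-\frac{q^2}2 .
\]
On the four sides of $Q$, this gives
\begin{equation}\label{inward}
\begin{aligned}
 H_p&\le-0.03\quad(p=1),&\qquad H_p&\ge0.7\quad(p=1.1),\\
 H-qH_q&\ge0.04\quad(q=1.35),& H-qH_q&\le-0.3\quad(q=2).
\end{aligned}
\end{equation}
So the vector field $(-H_p,\,H-qH_q)$ points strictly into $Q$.

\paragraph{Entering the trap.}
Choose $t_0\ge2$ such that $\eta_{t+1}\ge(1-\gamma\varepsilon^7)\eta_t$ for all $t\ge t_0-1$. Put
\[
 \gamma'=\frac\gamma{1-\gamma}\in[\gamma,2\gamma],\qquad R_\ast=\frac{\eta_{t_0}}{1.7\,\gamma'\varepsilon^2},\qquad\Lambda=\frac{3R_\ast}{\eta_{t_0-1}}\ge1 .
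\]
Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=1$ on $[R_\ast,\infty)$. Define
\[
 f_i=g_i+\Psi\bigl(\Lambda(\varrho-2R_\ast)-g_i\bigr).
\]
Since $\Hess f_i\succeq(1-\Psi')\Hess g_i+\Psi'\Lambda\Hess\varrho$, each $f_i$ is g-convex on $\mathcal C$. Its gradient has norm at most $\max\{2,\Lambda\}$. We have $f_i=g_i$ where $\varrho\le1.5R_\ast$, and $\grad f_i=\Lambda\grad\varrho$ where $\varrho\ge4R_\ast$.

Let $x^1$ have coordinates $z=0$, $p=1.05$ and $R=R_1:=R_\ast+\Lambda\sum_{t<t_0}\eta_t$. Let $\X=\mathcal C\cap\{\varrho\le\varrho_{\max}\}$ for any $\varrho_{\max}\ge R_1$. For $t<t_0$, the agents coincide, have $\varrho\ge4R_\ast$, and move radially inwards by $\Lambda\eta_t$. At time $t_0$ they are at $z=0$, $p=1.05$, $R=R_\ast$.

\paragraph{Remaining in the trap.}
For $t\ge t_0$, let $R_t,z_t,p_t,q_t$ be the coordinates of agent $1$, and put
\[
 s_t=\frac{\eta_t}{\gamma'\varepsilon^2R_t},\qquad k_t=\frac{q_t}{s_t}=\frac{\gamma'z_t}{\eta_t}.
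\]
We show by induction that $(p_t,s_t)\in Q$ and $0\le k_t\le1.1$. Initially $(p_{t_0},s_{t_0})=(1.05,1.7)$ and $k_{t_0}=0$. The induction hypothesis gives $R_t\le(1.7/1.35)R_\ast$, so $f_1=g_1$ near $x_1^t$.

Parametrize the gradient step by $[0,\eta_t]$. Its length is $\mathcal O(\varepsilon^2R_t)$, so $J=R_t(1+\mathcal O(\varepsilon^2))$ along it. By the geodesic equations of \eqref{bw-metric}, $J^2\dot\vartheta$ keeps its initial value $-\varepsilon^3R_tH_p$, and
\[
 (\ddot R,\ddot z)=J\dot\vartheta^2\,(J_R,J_z)=\mathcal O(\varepsilon^6/R_t).
\]
We integrate these equations, apply the consensus step, and use $\eta_t=\gamma'\varepsilon^2s_tR_t$ and $\eta_{t+1}/\eta_t=1+\mathcal O(\gamma\varepsilon^7)$. The result is
\begin{align}
 k_{t+1}&=(1-\gamma)k_t+\gamma+\mathcal O(\gamma\varepsilon^2),\label{k-rec}\\
 p_{t+1}-p_t&=\gamma'\varepsilon^4s_t\bigl[-H_p(p_t,q_t)+\mathcal O(\varepsilon)\bigr],\label{p-rec}\\
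 \log s_{t+1}-\log s_t&=\gamma'\varepsilon^6s_t\bigl[(H-qH_q)(p_t,q_t)+\mathcal O(\varepsilon)\bigr].\label{s-rec}
\end{align}
By \eqref{k-rec}, $k_{t+1}\ge0$ and $k_{t+1}=1-(1-\gamma)^{t+1-t_0}+\mathcal O(\varepsilon^2)\le1.1$.

During the first $\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$ steps, $(p_t,s_t)$ moves by $\mathcal O(\varepsilon^4\log(1/\varepsilon))$ in total, so it stays in $Q$. After that, $q_t=s_t+\mathcal O(\varepsilon)$, and we may replace $q_t$ by $s_t$ in \eqref{p-rec} and \eqref{s-rec}. By \eqref{inward} and continuity, there is an absolute $c_1>0$ such that, for small $\varepsilon$, any step that starts within $c_1$ of a side of $Q$ moves away from that side. Every step has size $\mathcal O(\varepsilon^4)<c_1$, so no side is crossed. The intermediate point $y_1^{t+1}$ has the same $R$ and $p$ as $x_1^{t+1}$, and has $0\le q\le2.2/(1-\gamma)\le4.4$. So both points lie in $\X$, and the induction closes.

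\paragraph{Conclusion.}
Since $s_t\ge1.35$ and $\eta_t\to0$, we have $R_t\to0$, and both agents converge to the zero matrix. For $t\ge t_0$ their distance is $2z_t\le2.2\eta_t/\gamma$. Every iterate has $p\ge1$, where
\[
 f\ge\frac{g_1+g_2}2=\varepsilon^4R\Bigl(\frac{q^2}2+p^4+\frac{p^2}{100}-\frac1{20}+\omega(p)\Bigr)>0 .
\]
On the other hand, $f=-\varepsilon^4R_\ast/20<0$ at the matrix $\frac12R_\ast^2I$, which has $p=q=0$. The set $\X\cup\{0\}$ is compact and $f$ tends to zero at the zero matrix, so the minimum is attained in $\X$. Hence $f(x_i^t)-f_\ast\ge\varepsilon^4R_\ast/20$ for all $t$.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}
On compact g-convex domains, intrinsic decentralized gradient descent does not need a convex squared distance, but it does pay for positive curvature. For two agents, $\zeta\ge200$ and $\gamma\le1/2$, its best worst-case error over nonincreasing schedules with $\eta_1\le D/G$ is of order $GD\min\{1,\sqrt{\zeta/(\gamma T)}\}$. On the Bures--Wasserstein manifold without an eigenvalue floor, diminishing step sizes need not remove the bias.

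The lower bounds concern the method \eqref{alg}, not all decentralized algorithms. Their objectives have bounded gradients, as in \cite{nu26a}, but no uniform bound on the Hessian. The upper bound treats both signs of curvature alike, and we do not claim that it is sharp on Hadamard manifolds. Two questions left by this analysis are whether nonmonotone or randomized schedules can escape the traps, and what the sharp rate is on a prescribed graph such as the cycle.

\end{document}
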